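\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{tm}{Theorem}
\newtheorem{prop}[tm]{Proposition}
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}

\begin{document}

\title{Multiple first-order transitions along subsequences for sums of Weibull-like random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the sum of $n$ independent copies of a centered random variable $X$ such that $\log\p(X\ge x)\sim -qx^{1-\epsilon}$. Assuming a moment of order larger than $2$, Brosset, Klein, Lagnoux and Petit computed the rate function at the transition between the Gaussian range and the maximal jump range. It has exactly one critical point, where the size of the largest summand is discontinuous. We show that the exact moment condition for their formula is a finite variance, and that the whole picture can break down just beyond it. For any function $\ell$ increasing to infinity, we construct a single law with $\E[X^2/\ell(|X|)]<\infty$ whose rate function has, along suitable subsequences, any prescribed number of critical points, from zero to infinity. We identify all the subsequential rate functions that can occur at the transition, and this law realizes each of them. Unimodal examples with several critical points exist if and only if $\epsilon>1/2$. Finally, several critical points can occur along a set of sample sizes of positive lower density, but never along a set of upper logarithmic density larger than $\epsilon$.
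\end{abstract}

\section{Introduction}\label{sec:intro}

A sum of independent and identically distributed (i.i.d.) random variables may be large because many summands are slightly shifted, as in Cram\'er's theorem, or because one of them is huge. For stretched exponential tails the two mechanisms compete. In 1969, A.V.~Nagaev \cite{Nag69} described this competition through exact asymptotics, which were extended by S.V.~Nagaev \cite{Nag79} and Borovkov \cite{Bor00}. Under regularity conditions on the right tail, Rozovskii treated laws attracted to the normal law \cite{Roz93} or to a totally skewed stable law of index in $(1,2)$ \cite{Roz97}. General conditions under which one big jump prevails are given in \cite{DDS08}. The changeover between the two mechanisms for polynomial tails, with possibly infinite variance, is studied in \cite{BBY}.

\medskip

Our setting is the following. Fix $\epsilon\in(0,1)$ and $q>0$. Let $X$ be an integrable random variable such that $\E[X]=0$ and
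\begin{equation}\label{eq:tail}
\log\p(X\ge x)\sim -qx^{1-\epsilon}\qquad(x\to\infty).
\end{equation}
We denote by $S_n$ the sum and by $M_n$ the maximum of $n$ independent copies $X_1,\dots,X_n$ of $X$, and we write $X_\pm=\max(\pm X,0)$. Brosset, Klein, Lagnoux and Petit \cite{BKLP} add the assumption
\begin{equation}\label{eq:moment}
\E[|X|^{2+\gamma}]<\infty\quad\text{for some }\gamma>0,
\end{equation}
and obtain an explicit rate function for $\p(S_n\ge Cn^{1/(1+\epsilon)})$. This scale, called the transition, separates the Gaussian range from the maximal jump range. The rate function has a single corner, at which the largest summand suddenly takes a positive fraction of the deviation. This first-order condensation transition is analyzed, for laws with finite variance, in \cite{AGL13,EJU19,Jansen,Smith}.

Given \eqref{eq:tail}, assumption \eqref{eq:moment} only restricts the left tail, whereas the deviations are to the right. One may therefore expect that dropping it changes the normalization and the Gaussian term, but leaves at most one first-order transition. This is what happens for laws attracted to a stable law of index in $(1,2]$ (Remark~\ref{rem:scale}).

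The main contribution of this work is an example showing that this expectation is false. Its density is proportional to $e^{-qx^{1-\epsilon}}$ on $(0,\infty)$, and its variance is infinite by as small a margin as one wishes. Along suitable subsequences, it has any prescribed number of first-order transitions, finite or infinite. We also determine all the subsequential rate functions at the transition, prove that subsequences cannot be avoided in such an example, and find the values of $\epsilon$ for which it can be unimodal. On the way, we obtain necessary and sufficient conditions for the formula of \cite{BKLP}; conditions of this kind for the Gaussian range are in \cite{EL03}.

Rate functions with several corners appear in \cite{KLP}, for summands truncated at a level depending on $n$. There, the corners reflect changes in the number of big summands. Here the law does not depend on $n$, and at most one summand is big and positive. To our knowledge, repeated discontinuities in the size of this summand have not been observed before.

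The paper is organized in five further sections. Section~\ref{sec:main} recalls the theorem of \cite{BKLP} and states our results. Section~\ref{sec:prelim} studies the variational problem that defines the rate functions, and Section~\ref{sec:ld} contains the probabilistic estimates. The examples are built in Section~\ref{sec:examples}. Section~\ref{sec:density} deals with the size of the subsequences.

\section{Main results}\label{sec:main}

Throughout the paper, $\alpha=1-\epsilon$ and $d_n=n^{1/(1+\epsilon)}$. The following statement is \cite[Theorem~3]{BKLP}, written with the speed $d_n^\alpha$.

\begin{tm}[Transition, \cite{BKLP}]\label{tm:bklp}
Let $X$ be centered with variance $\sigma^2$, and assume \eqref{eq:tail} and \eqref{eq:moment}. Then, for all $C>0$,
\begin{equation}\label{eq:bklp}
\lim_{n\to\infty}\frac1{d_n^{\alpha}}\log\p(S_n\ge Cd_n)
=-\min_{0\le y\le C}\Bigl\{qy^{\alpha}+\frac{(C-y)^2}{2\sigma^2}\Bigr\}=:-I^\sigma(C).
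\end{equation}
\end{tm}

Let $C_\epsilon=(1+\epsilon)(q\sigma^2(2\epsilon)^{-\epsilon})^{1/(1+\epsilon)}$. The minimizer in \eqref{eq:bklp} is $0$ for $C<C_\epsilon$, and it is unique and belongs to $(0,C)$ for $C>C_\epsilon$. At $C_\epsilon$ there are two minimizers. We first determine the domain of validity of this formula.

\begin{tm}[Exact assumptions]\label{tm:iff}
Let $X$ be any centered random variable and let $\sigma>0$. Then \eqref{eq:bklp} holds for all $C>0$ if and only if \eqref{eq:tail} holds and $\E[X^2]=\sigma^2$.
\end{tm}

The sufficiency is only a small improvement on Theorem~\ref{tm:bklp}; the point is the converse. To see what lies beyond, put $h(s)=e^{-s}-1+s$. We call \emph{exponent} any nonzero function
\[
\Psi(\theta)=c_1\theta+c_2\theta^2+\int_{(0,\infty)}h(\theta u)\,\nu(du),\qquad\theta\ge0,
\]
where $c_1,c_2\ge0$ and $\nu$ is a measure such that $\int\min(u,u^2)\,\nu(du)<\infty$. These are the Laplace exponents of the L\'evy processes with no positive jumps and nonnegative mean. Let $\cE$ be the set of exponents and $\cE_1=\{\Psi\in\cE:\Psi(1)=1\}$, both with the topology of pointwise convergence. For $\Psi\in\cE$, $u\in\R$ and $C>0$, define
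\[
\Psi^*(u)=\sup_{\theta\ge0}\{\theta u-\Psi(\theta)\},\qquad
I_\Psi(C)=\min_{y\ge0}\{qy^\alpha+\Psi^*(C-y)\}.
\]
The set $\cY_\Psi(C)$ of minimizers is a nonempty compact subset of $[0,C]$. We say that $C$ is a \emph{critical point} of $\Psi$ if this set has more than one element, and we denote by $N(\Psi)$ the number of critical points.

To $X$ we attach the exponent
\[
\psi(\lambda)=\frac{\lambda^2}{2}\E[X_+^2]+\E[h(\lambda X_-)],
\]
and we define $b_n>0$ and $\Psi_n\in\cE_1$ by
\begin{equation}\label{eq:bn}
n\psi(b_n^{-\epsilon})=b_n^\alpha,\qquad
\Psi_n(\theta)=\frac{\psi(\theta b_n^{-\epsilon})}{\psi(b_n^{-\epsilon})}.
\end{equation}
A \emph{limit exponent} of $X$ is the limit of a subsequence of $(\Psi_n)$. By monotone convergence,
\begin{equation}\label{eq:psi0}
\psi(\lambda)/\lambda^2\longrightarrow\E[X^2]/2\in(0,\infty]\qquad(\lambda\to0).
\end{equation}
So, when the variance is finite, $b_n$ is of order $d_n$ and $\theta^2$ is the only limit exponent.

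\begin{tm}[Transition without variance]\label{tm:limit}
Let $X$ be centered and satisfy \eqref{eq:tail}. Every subsequence of $(\Psi_n)$ has a further subsequence converging to some $\Psi\in\cE_1$. Along any subsequence such that $\Psi_n\to\Psi$, and for all $C>0$,
\[
\frac1{b_n^\alpha}\log\p(S_n\ge Cb_n)\longrightarrow-I_\Psi(C).
\]
Moreover, for all $\eta>0$, with conditional probability tending to $1$ given $S_n\ge Cb_n$, we have $\dist(M_n/b_n,\cY_\Psi(C))\le\eta$ and at most one summand exceeds $\eta b_n$.
\end{tm}

We shall see that the minimizers are nondecreasing in $C$. Hence the limiting value of $M_n/b_n$ jumps upwards at each critical point, which is thus a first-order transition. Here is the main theorem.

\begin{tm}[Any number of first-order transitions]\label{tm:main}
Let $\epsilon\in(0,1)$ and $q>0$, and let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There exists a centered random variable $X$, with a density proportional to $e^{-qx^\alpha}$ on $(0,\infty)$ and with $\E[X^2/\ell(|X|)]<\infty$, such that:
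\begin{enumerate}
\item[\upshape(i)] for every $k\in\{0,1,2,\dots,\infty\}$, some limit exponent $\Psi$ of $X$ has exactly $k$ critical points, and $I_\Psi$ is differentiable at none of them;
\item[\upshape(ii)] every element of $\cE_1$ is a limit exponent of $X$.
\end{enumerate}
\end{tm}

By Theorems~\ref{tm:limit} and \ref{tm:main}, the subsequential rate functions of centered Weibull-like laws at the scale $b_n$ are exactly the functions $I_\Psi$ with $\Psi\in\cE_1$. They are pairwise distinct (Remark~\ref{rem:scale}).

Informally, the mechanism is the following. In the example, a typical sample contains of order $b_n^\alpha$ negative summands with size of order $b_n^\epsilon$. Suppressing them raises the sum by an amount of order $b_n$ at a cost of order $b_n^\alpha$, just as one big jump does. We arrange these summands in groups of well separated sizes. Once the big jump is present, it becomes optimal, as $C$ grows, to let the groups return one after the other. Each return forces the big jump to grow abruptly.

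One may suspect that this requires a left tail with bumps. The answer depends on $\epsilon$.

\begin{tm}[Unimodal laws]\label{tm:unimodal}
If $\epsilon>1/2$, then Theorem~\ref{tm:main}, without item {\upshape(ii)}, holds with a random variable $X$ having a unimodal density. If $\epsilon\le1/2$, and $X$ is centered, satisfies \eqref{eq:tail} and has a nondecreasing density on some half-line $(-\infty,-u_0]$, then every limit exponent of $X$ has at most one critical point.
\end{tm}

Our last result shows that multiple transitions need not be confined to sparse subsequences, but cannot occur along the whole sequence. A limit exponent \emph{along} a set $\cA\subset\N$ is one obtained from a subsequence with indices in $\cA$.

\begin{tm}[Size of the subsequences]\label{tm:density}
\leavevmode
\begin{enumerate}
\item[\upshape(i)] Let $k\ge1$ be an integer and $\beta\in(1,2)$. There exist a centered $X$ satisfying \eqref{eq:tail} and $\p(X\le-u)=\Theta(u^{-\beta})$ as $u\to\infty$, and a set $\cA\subset\N$ of positive lower density, such that every limit exponent along $\cA$ has at least $k$ critical points.
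\item[\upshape(ii)] Let $X$ be centered and satisfy \eqref{eq:tail}. If every limit exponent along $\cA$ has at least two critical points, then
\[
\limsup_{x\to\infty}\frac1{\log x}\sum_{n\in\cA,\ n\le x}\frac1n\le\epsilon.
\]
\end{enumerate}
\end{tm}

We do not claim that the constant $\epsilon$ in (ii) is optimal.

\section{Preliminary results}\label{sec:prelim}

Put $r=\alpha/\epsilon$, so that $r+1=1/\epsilon$. Every exponent is positive and real-analytic on $(0,\infty)$, with
\begin{equation}\label{eq:second}
\Psi''(\theta)=2c_2+\int u^2e^{-\theta u}\,\nu(du).
\end{equation}
Thus $\Psi'$ is nonnegative, nondecreasing and concave, whence $\Psi(\theta)\le\theta\Psi'(\theta)\le2\Psi(\theta)$. By convex duality, a number $\theta>0$ is a subgradient of $\Psi^*$ at $u$ if and only if $u=\Psi'(\theta)$.

For $b>0$, the exponent $\Psi^{(b)}(\theta)=b^{-\alpha}\Psi(b^{-\epsilon}\theta)$ satisfies
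\begin{equation}\label{eq:scaling}
I_\Psi(bC)=b^\alpha I_{\Psi^{(b)}}(C),\qquad
\cY_\Psi(bC)=b\,\cY_{\Psi^{(b)}}(C),\qquad
N(\Psi^{(b)})=N(\Psi),
\end{equation}
and it belongs to $\cE_1$ for exactly one value of $b$.

We also use \eqref{eq:bn} with a real index $t>0$, so that $\Psi_t=(t\psi)^{(b_t)}$. If $\lambda=b_t^{-\epsilon}$, then $t=\lambda^{-r}/\psi(\lambda)$. As a function of $\log\lambda$, the quantity $\log\psi(\lambda)$ has its slope in $[1,2]$. So the slope of $\log t$ is at most $-1$, while that of $\log\Psi_t(\theta)$ lies in $[-1,1]$. Therefore
\begin{equation}\label{eq:lip}
\bigl|\log\Psi_t(\theta)-\log\Psi_s(\theta)\bigr|\le|\log(t/s)|\qquad(s,t,\theta>0).
\end{equation}

\begin{lm}[Compactness]\label{lm:compact}
The space $\cE_1$ is compact and metrizable. For each $\theta>0$, the map $\Psi\mapsto\Psi''(\theta)$ is continuous on it. The elements with $c_1=c_2=0$ and $\nu$ finitely supported are dense in it.
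\end{lm}

\begin{proof}
For $\theta>0$, the functions $u\mapsto h(\theta u)/h(u)$ and $u\mapsto u^2e^{-\theta u}/h(u)$ extend continuously to $[0,\infty]$. Their values are $\theta^2$ and $2$ at zero, and $\theta$ and $0$ at infinity. Their integrals against $\pi=c_2\delta_0+h\nu+c_1\delta_\infty$ are $\Psi(\theta)$ and $\Psi''(\theta)$. So $\pi\mapsto\Psi$ is a continuous map from the compact metrizable space of probability measures on $[0,\infty]$ onto $\cE_1$. It is one-to-one by \eqref{eq:second} and the uniqueness of Laplace transforms, hence a homeomorphism. The three claims follow.
\end{proof}

We turn to the variational problem. Let $K=\epsilon q(q\alpha)^r$. The derivative of $qy^\alpha$ is $\vartheta(y)=q\alpha y^{-\epsilon}$. This is a decreasing bijection of $(0,\infty)$, with inverse $Y(\theta)=Kr\theta^{-r-1}$. For $y>0$,
\begin{equation}\label{eq:dual}
qy^\alpha=\min_{\theta>0}\{\theta y+K\theta^{-r}\},
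\end{equation}
the minimum being attained at $\theta=\vartheta(y)$. For $\Psi\in\cE$, set
\[
\chi(y)=y+\Psi'(\vartheta(y)),\qquad D_\Psi(\theta)=Kr(r+1)\theta^{-r-2}-\Psi''(\theta).
\]
The function $\chi$ is analytic on $(0,\infty)$ and tends to infinity at infinity, so it is constant on no interval. Differentiating $\chi(Y(\theta))=Y(\theta)+\Psi'(\theta)$ shows that $\chi'(y)$ has the sign of $D_\Psi(\vartheta(y))$.

\begin{lm}[Minimizers]\label{lm:min}
Let $\Psi\in\cE$.
\begin{enumerate}
\item[\upshape(a)] If $y\in\cY_\Psi(C)$ and $y>0$, then $\chi(y)=C$. If moreover $I_\Psi$ is differentiable at $C$, then $I_\Psi'(C)=\vartheta(y)$.
\item[\upshape(b)] If $C<C'$, $y\in\cY_\Psi(C)$ and $y'\in\cY_\Psi(C')$, then $y\le y'$.
\item[\upshape(c)] If $D_\Psi$ changes sign at most $2k$ times on $(0,\infty)$, then $N(\Psi)\le k$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) By concavity, $qz^\alpha\le qy^\alpha+\vartheta(y)(z-y)$ for $z\ge0$. So $y$ is a local, hence global, minimizer of the convex function $z\mapsto\vartheta(y)z+\Psi^*(C-z)$. Thus $\vartheta(y)$ is a subgradient of $\Psi^*$ at $C-y$, that is, $\chi(y)=C$. Next, for $|t|<y$,
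\[
I_\Psi(C+t)\le q(y+t)^\alpha+\Psi^*(C-y)\le I_\Psi(C)+\vartheta(y)t,
\]
which gives the second claim.

(b) Suppose that $y'<y$. The minimality of $y$ and of $y'$ yields
\[
\Psi^*(C'-y')-\Psi^*(C'-y)\le q(y^\alpha-y'^\alpha)\le\Psi^*(C-y')-\Psi^*(C-y),
\]
all the terms being finite. By convexity, $\Psi^*$ is then affine on $[C-y,C'-y']$, with a positive slope $\theta$. This is impossible, since $\theta$ is a subgradient only at $\Psi'(\theta)$.

(c) Let $C$ be a critical point, with minimizers $y_1<y_2$. Suppose that $\chi'\ge0$ on $(y_1,y_2)$. For $y$ in this interval, $\chi(y)<\chi(y_2)=C$, that is, $C-y>\Psi'(\vartheta(y))$. So every subgradient of $\Psi^*$ at $C-y$ exceeds $\vartheta(y)$. The function $y\mapsto qy^\alpha+\Psi^*(C-y)$, which is finite and continuous on $[y_1,y_2]$, is then strictly decreasing there, a contradiction. Hence $\chi'<0$ somewhere in $(y_1,y_2)$.

Let $C'>C$ be another critical point, with minimizers $y_1'<y_2'$. By (b) and (a), $y_2\le y_1'$ and $\chi(y_2)<\chi(y_1')$, so that $\chi'>0$ somewhere in $(y_2,y_1')$. Finally, $\chi'$ is positive at arbitrarily large points. Consequently, $m$ critical points force at least $2m-1$ changes of sign.
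\end{proof}

To bound $N(\Psi)$ from below, we look for sizes that the big jump skips. We say that $z>0$ is a \emph{gap} of $\Psi$ on $[C',C'']\subset(0,\infty)$ if $\max\cY_\Psi(C')<z<\min\cY_\Psi(C'')$ and $z\notin\cY_\Psi(C)$ for all $C\in[C',C'']$.

\begin{lm}[Gaps]\label{lm:gap}
\leavevmode
\begin{enumerate}
\item[\upshape(a)] If $\Phi_j\to\Psi$ in $\cE$, $C_j\to C>0$, $y_j\in\cY_{\Phi_j}(C_j)$ and $y_j\to y$, then $y\in\cY_\Psi(C)$.
\item[\upshape(b)] If $\Psi$ has a gap on $[C',C'']$, then it has a critical point in $(C',C'')$.
\item[\upshape(c)] For every integer $k$, the set $\{\Psi\in\cE_1:N(\Psi)\ge k\}$ is open in $\cE_1$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) Using a fixed $\theta$ in the definition of $\Phi_j^*$, and then optimizing, we get $\liminf I_{\Phi_j}(C_j)\ge qy^\alpha+\Psi^*(C-y)$. It remains to prove that $\limsup I_{\Phi_j}(C_j)\le I_\Psi(C)$.

Let $z\in\cY_\Psi(C)$, $\eta>0$ and $u=C-z-\eta$. Since $\theta u-\Psi(\theta)\le\Psi^*(C-z)-\eta\theta$, there is $\theta_0>0$ such that $\theta_0u-\Phi_j(\theta_0)<0$ for large $j$. By concavity, the supremum defining $\Phi_j^*(u)$ can then be restricted to $[0,\theta_0]$. On this interval, the monotone functions $\Phi_j$ converge uniformly to the continuous function $\Psi$. So $\limsup\Phi_j^*(u)\le\Psi^*(u)\le\Psi^*(C-z)$, and
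\[
\limsup I_{\Phi_j}(C_j)\le\limsup\{q(C_j-u)^\alpha+\Phi_j^*(u)\}\le q(z+\eta)^\alpha+\Psi^*(C-z).
\]
We conclude by letting $\eta\to0$.

(b) Let $z$ be the gap. Consider the set of $C\in[C',C'']$ having a minimizer in $[0,z]$, and the set of those having a minimizer in $[z,\infty)$. They are nonempty, closed by (a), and they cover the interval. So they have a common point, which is critical and differs from $C'$ and $C''$.

(c) Let $C$ be a critical point of $\Psi$, with minimizers $y_1<y_2$. Choose $z\in(y_1,y_2)$ such that $\chi(z)\ne C$, and fix $0<C'<C<C''$. By Lemma~\ref{lm:min}, $z$ is a gap of $\Psi$ on $[C',C'']$. By (a) and the compactness of this interval, it is also a gap of every exponent in a neighborhood of $\Psi$ in $\cE_1$. It remains to apply (b) on disjoint intervals around $k$ critical points.
\end{proof}

\begin{rem}\label{rem:scale}
Let $\Psi\in\cE_1$. As $\inf\chi>0$, the only minimizer is $0$ when $C$ is small. As $\Psi^*(u)\ge u-1$, every minimizer satisfies $C-y\le1+qC^\alpha$, so that $y\sim C$ and $I_\Psi(C)\sim qC^\alpha$ when $C\to\infty$. In this sense, $b_n$ is always the scale of the transition.

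Next, the monotone function $I_\Psi$ is differentiable almost everywhere. By Lemma~\ref{lm:min}(a), $C=(Y+\Psi')(I_\Psi'(C))$ for almost every large $C$. So $I_\Psi$ determines $\Psi'$ on an uncountable set, and hence determines $\Psi$ by analyticity.

Finally, if $X$ is attracted to a stable law of index $\beta\in(1,2]$, then $\psi$ is regularly varying at zero with index $\beta$, by Karamata's theorems. The only limit exponent is $\theta^\beta$, and it has at most one critical point by Lemma~\ref{lm:min}(c).
\end{rem}

\section{Proof of Theorems \ref{tm:iff} and \ref{tm:limit}}\label{sec:ld}

As in \cite{BKLP}, we treat the truncated summands by the one-sided G\"artner--Ellis argument of \cite{PS75}, and we obtain the upper bound from a finite cover. The large summands are controlled all together, through the sum of their $\alpha$-th powers.

\subsection{Principal estimates}

In this subsection, $X$ is centered and not almost surely zero. In place of \eqref{eq:tail}, we only assume
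\begin{equation}\label{eq:upper}
\limsup_{x\to\infty}x^{-\alpha}\log\p(X\ge x)\le-q.
\end{equation}
We are given $\Psi\in\cE$ and positive sequences $(x_n)$ and $(v_n)$ such that, along a subsequence and with $\lambda_n=v_n/x_n$,
\begin{equation}\label{eq:H}
v_n\to\infty,\qquad v_n\le x_n^\alpha,\qquad
\frac{n\psi(\theta\lambda_n)}{v_n}\to\Psi(\theta)\quad\text{for all }\theta\ge0.
\end{equation}
All limits are taken along this subsequence. Since $\psi(\lambda)\ge\lambda^2\E[X_+^2]/2$ and $v_n\le\lambda_n^{-r}$, we have $n\lambda_n^2=O(v_n)$ and $\lambda_n=O(n^{-1/(r+2)})$. Let $a_n=(\log n)^{2/\alpha}$, so that $\lambda_na_n\to0$ and $a_n/x_n\to0$. Define
\[
U_n=\frac1{x_n}\sum_{i=1}^nX_i\ind_{X_i\le a_n},\qquad
V_n=\frac1{x_n}\sum_{i=1}^nX_i\ind_{X_i>a_n},\qquad
W_n=\frac1{v_n}\sum_{i=1}^nX_i^\alpha\ind_{X_i>a_n}.
\]

\begin{lm}\label{lm:laplace}
For all $\theta\ge0$ and $q'\in[0,q)$, we have $v_n^{-1}\log\E[e^{v_n(\theta U_n+q'W_n)}]\to\Psi(\theta)$. The same holds if the sums stop at $n-1$.
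\end{lm}

\begin{proof}
Let $\lambda=\theta\lambda_n$. Since $X$ is centered,
\[
1+\psi(\lambda)=\E[e^{\lambda X}\ind_{X\le0}]+\E[(1+\lambda X+\lambda^2X^2/2)\ind_{X>0}].
\]
On $\{0<X\le a_n\}$, the polynomial differs from $e^{\lambda X}$ by $O(\lambda^3X^3)$. By \eqref{eq:upper}, $\E[e^{q''X_+^\alpha}]$ is finite for all $q''<q$, so that $\E[(1+X^2+e^{q'X^\alpha})\ind_{X>a_n}]=O(1/n)$. Hence
\[
\E\bigl[\exp(\lambda X\ind_{X\le a_n}+q'X^\alpha\ind_{X>a_n})\bigr]=1+\psi(\lambda)+O(\lambda_n^3+1/n).
\]
The result follows from \eqref{eq:H}, because $\psi(\lambda)\to0$ and $n\lambda_n^3+1=o(v_n)$.
\end{proof}

\begin{lm}\label{lm:lower}
For all $u\in\R$ and $\eta>0$, we have $\liminf v_n^{-1}\log\p(S_n\ge(u-\eta)x_n)\ge-\Psi^*(u)$. The same holds with $S_{n-1}$ in place of $S_n$.
\end{lm}

\begin{proof}
Fix $\theta>0$, and let $\mathbb Q_n$ be the probability measure with density proportional to $e^{v_n\theta U_n}$. For $|t|<\theta$, Lemma~\ref{lm:laplace} gives $v_n^{-1}\log\E_{\mathbb Q_n}[e^{v_ntU_n}]\to\Psi(\theta+t)-\Psi(\theta)$. By the exponential Chebyshev inequality, $\mathbb Q_n(|U_n-\Psi'(\theta)|<\delta)\to1$ for all $\delta>0$. We return to $\p$ on this event, use $S_n\ge x_nU_n$, and let $\delta\to0$. Provided that $\Psi'(\theta)>u-\eta$, we obtain
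\[
\liminf\frac1{v_n}\log\p(S_n\ge(u-\eta)x_n)\ge\Psi(\theta)-\theta\Psi'(\theta)=-\Psi^*(\Psi'(\theta)).
\]
If $u\le\Psi'(0+)$, let $\theta\to0$. If $\Psi'(0+)<u\le\Psi'(\infty)$, choose $\theta$ such that $u-\eta<\Psi'(\theta)\le u$, and use that $\Psi^*$ is nondecreasing. If $u>\Psi'(\infty)$, then $\Psi^*(u)=\infty$. The proof for $S_{n-1}$ is identical.
\end{proof}

\begin{lm}\label{lm:upper}
Suppose that $v_n=x_n^\alpha$, and let $C,\eta>0$. Let $B_n$ be the event that $\dist(M_n/x_n,\cY_\Psi(C))>\eta$ or that two summands exceed $\eta x_n$. Then
\[
\limsup\frac1{v_n}\log\p(S_n\ge Cx_n)\le-I_\Psi(C),\qquad
\limsup\frac1{v_n}\log\p(S_n\ge Cx_n,\,B_n)<-I_\Psi(C).
\]
\end{lm}

\begin{proof}
Let $\overline M_n=x_n^{-1}\max_iX_i\ind_{X_i>a_n}$. The triple $(V_n,W_n,\overline M_n)$ belongs to
\[
\Gamma_0=\{(y,w,m)\in[0,\infty)^3:\ m\le y,\ y^\alpha\le w,\ y\le m^\epsilon w\}.
\]
On $\Gamma_0$, the function $G(y,w,m)=qw+\Psi^*(C-y)$ has compact sublevel sets. We claim that, for every closed set $\Gamma\subset\Gamma_0$,
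\begin{equation}\label{eq:closed}
\limsup\frac1{v_n}\log\p\bigl(S_n\ge Cx_n,\ (V_n,W_n,\overline M_n)\in\Gamma\bigr)\le-\inf_\Gamma G.
\end{equation}
Let $t<\inf_\Gamma G$. By Lemma~\ref{lm:laplace} with $\theta=0$, there is $w_0$ such that $\p(W_n>w_0)\le e^{-tv_n}$ for large $n$. For each $(y,w,m)\in\Gamma$, we can choose $\theta\ge0$, $q'\in(0,q)$ and $\delta>0$ such that
\[
\theta(C-y-\delta)-\Psi(\theta)+q'(w-\delta)>t.
\]
As $S_n=x_n(U_n+V_n)$, Lemma~\ref{lm:laplace} and Markov's inequality give, for large $n$,
\[
\p(S_n\ge Cx_n,\ V_n<y+\delta,\ W_n>w-\delta)\le\p(U_n>C-y-\delta,\ W_n>w-\delta)\le e^{-tv_n}.
\]
Finitely many of the corresponding open sets cover the compact set $\Gamma\cap\{w\le w_0\}$. This proves \eqref{eq:closed}.

On $\Gamma_0$ we have $G\ge I_\Psi(C)$, which gives the first bound. Equality forces $y\in\cY_\Psi(C)$ and $w=y^\alpha$, and then $m=y$. So $\inf_\Gamma G>I_\Psi(C)$ for
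\[
\Gamma=\{(y,w,m)\in\Gamma_0:\ \dist(m,\cY_\Psi(C))\ge\eta/2\ \text{ or }\ y-m\ge\eta\}.
\]
When $S_n>0$, we have $|M_n/x_n-\overline M_n|\le a_n/x_n$. For large $n$, the triple thus belongs to $\Gamma$ on $\{S_n\ge Cx_n\}\cap B_n$, and the second bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{tm:limit}}

Assume \eqref{eq:tail}, and \eqref{eq:H} with $v_n=x_n^\alpha$. For $y\in\cY_\Psi(C)$ and $\eta>0$,
\[
\p(S_n\ge Cx_n)\ge\p(X\ge(y+\eta)x_n)\,\p(S_{n-1}\ge(C-y-\eta)x_n).
\]
We apply Lemma~\ref{lm:lower} and let $\eta\to0$. Together with Lemma~\ref{lm:upper}, this yields
\begin{equation}\label{eq:ldp}
x_n^{-\alpha}\log\p(S_n\ge Cx_n)\to-I_\Psi(C)\qquad\text{and}\qquad\p(B_n\mid S_n\ge Cx_n)\to0.
\end{equation}
Theorem~\ref{tm:limit} follows from Lemma~\ref{lm:compact} and the choice $x_n=b_n$.\qed

\subsection{Proof of Theorem \ref{tm:iff}}

If $\tau^2=\E[X^2]$ is positive and finite, then by \eqref{eq:psi0}, condition \eqref{eq:H} holds along the whole sequence with $x_n=d_n$, $v_n=d_n^\alpha$ and $\Psi(\theta)=\tau^2\theta^2/2$. So \eqref{eq:ldp} gives the sufficiency. Conversely, assume that \eqref{eq:bklp} holds for all $C>0$. In particular, $X$ is not almost surely zero.

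\medskip

\textit{Upper bound on the tail.} As $I^\sigma(0+)=0$, we have $\log\p(S_{n-1}\ge0)=o(d_n^\alpha)$. Moreover, $\p(X\ge Cd_n)\p(S_{n-1}\ge0)\le\p(S_n\ge Cd_n)$ and $d_{n+1}/d_n\to1$. Hence
\[
\limsup_{x\to\infty}x^{-\alpha}\log\p(X\ge x)\le-I^\sigma(C)/C^\alpha.
\]
Letting $C\to\infty$ gives \eqref{eq:upper}, so the three lemmas above are available.

\medskip

\textit{Variance.} Suppose that $\tau^2=\E[X^2]$ is infinite. Let $v_n=d_n^\alpha$, define $\lambda_n$ by $n\psi(\lambda_n)=v_n$, and put $x_n=v_n/\lambda_n$. By \eqref{eq:psi0}, $x_n/d_n\to\infty$. By Lemma~\ref{lm:compact}, \eqref{eq:H} holds along a subsequence for some $\Psi\in\cE_1$. Since $\Psi(\theta)\ge\theta$ for $\theta\ge1$, we have $\Psi^*(1)\le1$, and Lemma~\ref{lm:lower} gives $\liminf d_n^{-\alpha}\log\p(S_n\ge x_n/2)\ge-1$ along this subsequence. This contradicts \eqref{eq:bklp} for large $C$.

So $\tau$ is finite. Lemmas~\ref{lm:lower} and \ref{lm:upper} with $x_n=d_n$ now give $I^\tau(C)\le I^\sigma(C)\le C^2/(2\tau^2)$. For small $C$, we have $I^\tau(C)=C^2/(2\tau^2)$ and $I^\sigma(C)=C^2/(2\sigma^2)$. Hence $\tau=\sigma$.

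\medskip

\textit{Lower bound on the tail.} Fix $C>C_\epsilon$, let $y\in(0,C)$ be the minimizer in \eqref{eq:bklp}, and let $0<\eta<\min(y,C-y)$. By \eqref{eq:bklp} and Lemma~\ref{lm:upper}, for large $n$,
\begin{align*}
\tfrac12\p(S_n\ge Cd_n)&\le\p(S_n\ge Cd_n,\ |M_n/d_n-y|\le\eta)\\
&\le n\,\p(X\ge(y-\eta)d_n)\,\p(S_{n-1}\ge(C-y-\eta)d_{n-1}).
\end{align*}
The subadditivity of $z\mapsto z^\alpha$ implies that $I^\sigma(C)\le I^\sigma(C-y-\eta)+q(y+\eta)^\alpha$. Applying \eqref{eq:bklp} to both sides of the last display, we get
\[
\liminf_{x\to\infty}x^{-\alpha}\log\p(X\ge x)\ge-q\Bigl(\frac{y+\eta}{y-\eta}\Bigr)^\alpha.
\]
Letting $\eta\to0$ completes the proof.\qed

\section{Proof of Theorems \ref{tm:main} and \ref{tm:unimodal}}\label{sec:examples}

We call an exponent \emph{simple} if $c_1=c_2=0$ and $\nu$ is a finite measure with bounded support.

\subsection{Exponents with a prescribed number of critical points}

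We need Laguerre's rule of signs \cite[Part~V, Chapter~1]{PS}, in the following form. Let $m$ be a signed measure on $(0,\infty)$ whose Laplace transform converges absolutely on $(0,\infty)$. If $(0,\infty)$ is partitioned into $p+1$ intervals, possibly reduced to points, on each of which $m$ has constant sign, then the Laplace transform of $m$ changes sign at most $p$ times. (For the induction on $p$, multiply the transform by $e^{\theta u_0}$, where $u_0$ separates two intervals of opposite signs, differentiate, and use Rolle's theorem.)

For a simple exponent, \eqref{eq:second} gives
\begin{equation}\label{eq:D}
D_\Psi(\theta)=\int u^2e^{-\theta u}\,(\nu_*-\nu)(du),\qquad\text{where}\quad\nu_*(du)=\frac{K}{\Gamma(r)}u^{r-1}\,du.
\end{equation}
So $\nu$ has to oscillate around $\nu_*$ in order to produce several critical points. The density of $\nu_*$ is strictly decreasing exactly when $\epsilon>1/2$, which explains the threshold in Theorem~\ref{tm:unimodal}.

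\begin{prop}\label{prop:k}
For every $k\in\{0,1,\dots,\infty\}$, there is a simple exponent $\Psi\in\cE_1$ with exactly $k$ critical points, and such that $I_\Psi$ is differentiable at none of them. If $\epsilon>1/2$, its measure $\nu$ can be chosen with a nonincreasing density.
\end{prop}

\begin{proof}
By \eqref{eq:scaling}, we may ignore the normalization $\Psi(1)=1$. Let $Z=1$ if $\epsilon\le1/2$, and let $Z$ be uniform on $(0,1)$ if $\epsilon>1/2$. Put $g(s)=s^r\E[e^{-sZ}]$. In the first case, $g(s)=s^re^{-s}$. In the second, $g(s)=s^{r-1}(1-e^{-s})$ with $r<1$. In both cases, there are $c,\delta>0$ such that
\begin{equation}\label{eq:g}
0<g(s)\le c\min(s^\delta,s^{-\delta})\qquad(s>0).
\end{equation}

For $k=0$, take $\nu=A\,\mathcal L(Z)$, where $\mathcal L$ denotes the law. The function $\theta^{r+2}\E[Z^2e^{-\theta Z}]$ is bounded, so $D_\Psi>0$ when $A>0$ is small, and Lemma~\ref{lm:min}(c) applies. From now on, $1\le k\le\infty$ and
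\[
\nu=AK\sum_{0\le j<k}L^{-jr}\mathcal L(L^{-j}Z),
\]
where $A>0$ and $L>1$ will be chosen below. Let $m_0$ and $m_1$ be the mass and the first moment of $\nu$, and set
\[
F(\theta)=K\theta^{-r}-\int e^{-\theta u}\,\nu(du)=K\theta^{-r}\Bigl(1-A\sum_{0\le j<k}g(\theta L^{-j})\Bigr).
\]

\textit{Reduction to $F$.} Let $C>m_1$. Since $\Psi(\theta)\le m_1\theta$, we have $\Psi^*(C-y)=\infty$ for $y<C-m_1$. In particular, all the minimizers are positive. By convex duality, for $\theta>0$,
\[
\inf_{y>0}\{\theta y+K\theta^{-r}+\Psi^*(C-y)\}=\theta C-\Psi(\theta)+K\theta^{-r}=m_0+(C-m_1)\theta+F(\theta).
\]
If $y\in\cY_\Psi(C)$, then by \eqref{eq:dual} the pair $(y,\vartheta(y))$ minimizes the expression in braces over both variables. Therefore
\begin{equation}\label{eq:reduction}
y\in\cY_\Psi(C)\quad\Longrightarrow\quad\vartheta(y)\text{ minimizes }\theta\mapsto(C-m_1)\theta+F(\theta)\text{ on }(0,\infty).
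\end{equation}

\textit{Choice of the parameters.} Let $s_0$ be a point where $g$ attains its maximum, and choose $s_1>s_0$ such that $g(s_1)<g(s_0)$. Fix $A<1/g(s_0)$ so close to $1/g(s_0)$ that
\[
s_0^{-r}(1-Ag(s_0))<s_1^{-r}(1-Ag(s_1)),
\]
and let $\eta=(1-Ag(s_0))/2>0$. Remove from $\sum_{j\in\mathbb Z}g(\theta L^{-j})$ a term whose index is nearest to $\log\theta/\log L$. By \eqref{eq:g}, what remains is $O(L^{-\delta/2})$ as $L\to\infty$, uniformly in $\theta$. We can therefore fix $L$ so large that
\begin{gather}
\eta K\theta^{-r}\le F(\theta)\le K\theta^{-r}\qquad(\theta>0),\label{eq:F1}\\
F(s_0L^j)<F(s_1L^j)\qquad(0\le j<k),\label{eq:F2}\\
2L^{-1/2}<s_1<(\eta/2)^{1/r}L^{1/2}.\label{eq:F3}
\end{gather}

\textit{At least $k$ critical points.} For $0\le j<k$, put $z_j=Y(s_1L^j)$. By \eqref{eq:F2} and $s_0<s_1$, the point $s_1L^j$ is never a minimizer in \eqref{eq:reduction}. So $z_j\notin\cY_\Psi(C)$ for all $C>m_1$.

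For $j\ge0$, put $t_j=L^{j-1/2}$ and $C_j=m_1+Kt_j^{-r-1}$. Let $y\in\cY_\Psi(C_j)$ and $\theta=\vartheta(y)$. Comparing $\theta$ with $t_j$ in \eqref{eq:reduction} and using \eqref{eq:F1}, we get $t_j^{-r-1}\theta+\eta\theta^{-r}\le2t_j^{-r}$. Hence $(\eta/2)^{1/r}t_j\le\theta\le2t_j$ and, by \eqref{eq:F3},
\[
s_1L^{j-1}<\vartheta(y)<s_1L^j.
\]
As $\vartheta$ is decreasing, $z_j$ is a gap on $[C_{j+1},C_j]$ for $0\le j<k$. By Lemma~\ref{lm:gap}(b), each of the $k$ disjoint intervals $(C_{j+1},C_j)$ contains a critical point. Such a point has two positive minimizers, so Lemma~\ref{lm:min}(a) shows that $I_\Psi$ is not differentiable there.

\medskip

\textit{At most $k$ critical points, for finite $k$.} If $Z=1$, the measure $\nu_*-\nu$ is negative at $k$ points and positive elsewhere. If $Z$ is uniform, the density of $\nu$ is constant on each of $k$ consecutive intervals and vanishes beyond them, while that of $\nu_*$ decreases. On each of these intervals, the difference is thus positive and then negative, one of the two parts being possibly empty. In both cases, $2k+1$ intervals of constant sign suffice. By \eqref{eq:D}, Laguerre's rule and Lemma~\ref{lm:min}(c), we have $N(\Psi)\le k$.

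\medskip

\textit{Other critical points, for $k=\infty$.} As $z_j\to0$, Lemma~\ref{lm:min}(b) gives $\cY_\Psi(C)=\{0\}$ for $C\le m_1$. So every critical point exceeds $m_1$ and has two positive minimizers, and $I_\Psi$ is not differentiable there.
\end{proof}

\subsection{From exponents to a distribution}

Let $\mu$ be a nonzero finite measure on $(0,\infty)$ with finite first moment. We denote by $X_\mu$ a random variable with law
\[
T^{-1}\bigl(\mu(-dx)+\kappa e^{-qx^\alpha}\ind_{x>0}\,dx\bigr),
\]
where $\kappa>0$ makes the mean zero and $T$ is the total mass. It satisfies \eqref{eq:tail} and, for some $\kappa'>0$,
\begin{equation}\label{eq:psimu}
T\psi(\lambda)=\kappa'\lambda^2+\int h(\lambda u)\,\mu(du).
\end{equation}
We write $\nu^{[\rho]}$ for the image of a measure $\nu$ under $u\mapsto\rho u$. The next construction superposes measures at widely separated scales. This device is borrowed from Doeblin's universal laws for convergence in distribution (\cite{Doe40}, see also \cite[Section~XVII.9]{Feller}).

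\begin{prop}\label{prop:real}
Let $(\Phi_j)_{j\ge1}$ be simple exponents in $\cE_1$, with measures $\nu_j$, and let $\ell$ be as in Theorem~\ref{tm:main}. There exist a measure $\mu$ and integers $n_j\to\infty$ such that $X=X_\mu$ satisfies $\E[X^2/\ell(|X|)]<\infty$ and $\Psi_{n_j}-\Phi_j\to0$ pointwise. If every $\nu_j$ has a nonincreasing density, then $X$ has a unimodal density.
\end{prop}

\begin{proof}
Let $m_{j,l}=\int u^l\,\nu_j(du)$, and define recursively $w_j=j(1+\sum_{i<j}w_im_{i,2})$. Then choose recursively $\rho_j\ge j$ so large that, with $p_j=w_j/\rho_j^2$,
\[
p_jm_{j,0}\le2^{-j},\qquad
p_j\rho_jm_{j,1}\le2^{-j}p_i\rho_i\ \text{ for all }i<j,\qquad
w_j\int\frac{u^2\,\nu_j(du)}{\ell(\rho_ju)}\le2^{-j}.
\]
The last condition can be met by dominated convergence. The measure $\mu=\sum_jp_j\nu_j^{[\rho_j]}$ integrates $1$, $u$ and $u^2/\ell(u)$. It has a nonincreasing density if all the $\nu_j$ have one, and then $X_\mu$ is unimodal with mode $0$.

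By \eqref{eq:psimu}, $T\psi(\lambda)=\kappa'\lambda^2+\sum_ip_i\Phi_i(\rho_i\lambda)$. Using $h(s)\le s^2$ for $i<j$ and $h(s)\le s$ for $i>j$, we get
\begin{align*}
0\le\frac{T\psi(\theta/\rho_j)}{p_j}-\Phi_j(\theta)
&\le\frac{\theta^2}{w_j}\Bigl(\kappa'+\sum_{i<j}w_im_{i,2}\Bigr)+\frac{\theta}{p_j\rho_j}\sum_{i>j}p_i\rho_im_{i,1}\\
&\le\frac{(\kappa'+1)\theta^2}{j}+\frac{\theta}{2^j}.
\end{align*}
Define $t_j\to\infty$ by $b_{t_j}^{\epsilon}=\rho_j$. As $\Phi_j(1)=1$ and $\Phi_j(\theta)$ is bounded in $j$,
\[
\Psi_{t_j}(\theta)=\frac{\psi(\theta/\rho_j)}{\psi(1/\rho_j)}=\Phi_j(\theta)+o(1).
\]
By \eqref{eq:lip}, we may take $n_j=\lceil t_j\rceil$.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By Lemma~\ref{lm:compact}, $\cE_1$ has a countable dense subset made of simple exponents. Apply Proposition~\ref{prop:real} to a sequence in which each of them appears infinitely often. The set of limit exponents of $X$ is closed and contains this subset, which proves (ii). Item (i) then follows from Proposition~\ref{prop:k}.
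\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:unimodal}]
If $\epsilon>1/2$, Proposition~\ref{prop:k} provides, for each $k\in\{0,1,\dots,\infty\}$, a suitable exponent whose measure has a nonincreasing density. Apply Proposition~\ref{prop:real} to a sequence in which each of these exponents appears infinitely often.

Now let $\epsilon\le1/2$, that is, $r\ge1$, and let $\Psi$ be a limit exponent. It suffices to show that $\theta^3\Psi''(\theta)$ is nondecreasing. Indeed, $\theta^{r+2}\Psi''(\theta)$ is then nondecreasing, $D_\Psi$ changes sign at most once, and Lemma~\ref{lm:min}(c) applies.

If the variance is finite, then $\Psi(\theta)=\theta^2$. Suppose that it is infinite. Let $f$ be the nonincreasing density of $-X$ on $[u_0,\infty)$. Increasing $u_0$, we may assume that $u_0>0$ and $f(u_0)<\infty$. We extend $f$ by the value $f(u_0)$ on $(0,u_0)$. Then
\[
\psi''(\lambda)=\lambda^{-3}\int_0^\infty w^2e^{-w}f(w/\lambda)\,dw+O(1),
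\]
and the integral is nondecreasing in $\lambda$. With $\lambda_n=b_n^{-\epsilon}$, we have $\Psi_n''(\theta)=\lambda_n^2\psi''(\theta\lambda_n)/\psi(\lambda_n)$, and $\lambda_n^2/\psi(\lambda_n)\to0$ by \eqref{eq:psi0}. By Lemma~\ref{lm:compact}, $\theta^3\Psi''(\theta)$ is thus a pointwise limit of nondecreasing functions.
\end{proof}

\section{Proof of Theorem \ref{tm:density}}\label{sec:density}

\begin{proof}[Proof of {\upshape(i)}]
By Proposition~\ref{prop:k}, there is a simple exponent $\Phi\in\cE_1$ with $k$ critical points. Let $\nu$ be its measure. For $L>1$, take $X=X_\mu$ with $\mu=\sum_{j\ge0}L^{-j\beta}\nu^{[L^j]}$. This measure is finite, has a finite first moment, and satisfies $\mu([u,\infty))=\Theta(u^{-\beta})$. Since $\Phi(\theta)=O(\min(\theta,\theta^2))$ and $1<\beta<2$, the series
\[
\Phi_L(\theta)=\sum_{i\in\mathbb Z}L^{-i\beta}\Phi(L^i\theta)
\]
converges, and $\Phi_L\to\Phi$ pointwise as $L\to\infty$. By \eqref{eq:psimu}, $TL^{j\beta}\psi(\theta L^{-j})\to\Phi_L(\theta)$ as $j\to\infty$. Define $t_j$ by $b_{t_j}^\epsilon=L^j$, that is, $t_j=L^{jr}/\psi(L^{-j})$. Then
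\[
\Psi_{t_j}\to\widetilde\Phi:=\Phi_L/\Phi_L(1)\qquad\text{and}\qquad t_{j+1}/t_j\to L^{r+\beta}.
\]
By Lemma~\ref{lm:gap}(c), we can fix $L$ so that $\widetilde\Phi$ lies in the open set $\{N\ge k\}$. For $\eta>0$, the set $\cA=\N\cap\bigcup_j[t_j,e^\eta t_j]$ has positive lower density. By \eqref{eq:lip}, every limit exponent $\Psi$ along $\cA$ satisfies $e^{-\eta}\widetilde\Phi\le\Psi\le e^\eta\widetilde\Phi$. If $\eta$ is small enough, all of them lie in $\{N\ge k\}$.
\end{proof}

\begin{proof}[Proof of {\upshape(ii)}]
For all large $n\in\cA$ and all $t\in[n,n+1]$, we have $N(\Psi_t)\ge2$. Otherwise, \eqref{eq:lip} and the compactness of $\{\Psi\in\cE_1:N(\Psi)\le1\}$ would give a limit exponent along $\cA$ in this set. For such a $t$, \eqref{eq:scaling} gives $N(t\psi)\ge2$. So $D_{t\psi}$ changes sign at least three times, by Lemma~\ref{lm:min}(c).

For $s\in\R$, set
\[
\phi(s)=\log\psi''(e^{-s}),\qquad H(s)=\log(Kr(r+1))+(r+2)s-\phi(s).
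\]
Then $D_{t\psi}(e^{-s})$ has the sign of $H(s)-\log t$. Thus $H$ crosses the level $\log t$ downwards, and there is $s$ such that $H(s)=\log t$ and $H'(s)\le0$.

The function $\phi$ is nondecreasing and bounded below by $\log\E[X_+^2]$. The concavity of $\psi'$ gives $\lambda\psi''(\lambda)\le\psi'(\lambda)\le\psi'(1)$ for $\lambda\le1$. So, for $s\ge0$, we have $\phi(s)\le s+O(1)$ and $H(s)\ge s/\epsilon-O(1)$. If $t\le x+1$ with $x$ large, the point $s$ found above is therefore at most $s_x=\epsilon\log x+O(1)$.

Let $E=\{s\le s_x:H'(s)\le0\}$. We have shown that $H(E)$ contains $[\log n,\log(n+1)]$ for all large $n\in\cA$ with $n\le x$. Moreover, $|H'|\le\phi'$ on $E$. Hence
\[
\sum_{n\in\cA,\ n\le x}\log\Bigl(1+\frac1n\Bigr)\le\int_E|H'(s)|\,ds+O(1)\le\phi(s_x)+O(1)\le\epsilon\log x+O(1),
\]
and the conclusion follows.
\end{proof}

\end{document}
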